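# Exact Spillover Bounds from Partial Aggregated Relational Data: Angular Rank, Multiscale Sorting, and Two-Sided Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

When only part of a population answers an Aggregated Relational Data (ARD) survey, a spillover slope is determined at best up to a relabeling of the non-respondents. Tseng (2026) showed that sorting decides whether all relabelings give the same sign, and gave polynomial-time outer bounds on the range of slopes. Those bounds carry no tightness guarantee, and we show that they can stay loose as the population grows.

We replace the non-convex outer bound by the exact value. In Tseng's logistic network model, with a fixed number of controls and link probabilities bounded away from one, the smallest magnitude of a sign-identified slope can be computed exactly in deterministic polynomial time. This holds for all outcomes, treatments and trait groups, although the link matrix typically has full rank. It follows from a general algorithm whose exponent depends on the *angular rank*, a robust rank of the directions in which relabeling moves exposure. The order of that exponent is optimal under the Exponential Time Hypothesis.

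The opposite endpoint is NP-hard even in rank one. For it we prove, under any link kernel, that the convex relaxation is tight to a factor $1+\kappa/(2n)$, where $n$ counts non-respondents and $\kappa$ is an explicit condition number.

## 1. Introduction

Knowing the sign of a spillover is rarely enough. A program that relies on diffusion pays for itself only if the spillover exceeds a break-even level, so the analyst needs the weakest effect that the data allow.

Partial participation makes this a combinatorial question. An ARD survey records how many contacts each respondent has in each trait group (Breza et al., 2020). Such counts do not reveal which non-respondent owns which pattern of links. Every way of matching link patterns to treatments within a group produces its own regression slope, and there are exponentially many matchings.

Tseng (2026) proved that these slopes form the sharp identified set when the link patterns are known and outcome means are unrestricted. That work leaves two questions. (i) Can the weakest compatible effect be computed exactly? (ii) How far from sharp are the remaining polynomial-time bounds?

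### 1.1 Position Within Three Related Literatures

1. **Certification of the non-respondent orbit.** Theorem 3.7 of Tseng (2026) tests exactly whether every slope exceeds zero. For other thresholds, Theorem 3.8 gives three nested outer intervals, based on secants, convex programming and a Shor relaxation. Their tightness is assessed only numerically. That paper also uses a planar certifier for fitted matrices with a two-class rank structure.

2. **Exact convex maximization in low rank.** The weakest effect is found by maximizing a convex quadratic over a polytope. When the quadratic has fixed rank and the polytope has polynomially many edge directions, vertex enumeration takes polynomial time (Allemand et al., 2001; Onn and Rothblum, 2004; see also Soltanalian and Mousavi, 2026). The exponent must grow with the rank, under standard complexity assumptions (Das et al., 2026; Dewasurendra and Jayawardhana, 2026). For perturbations of low-rank matrices, Stevens et al. (2026) obtain approximate solutions. Binary problems with nonnegative interactions reduce to minimum cut (Picard and Ratliff, 1975). None of these results solves the logistic orbit problem exactly, and we know of no earlier one that does.

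3. **Approximation and rounding.** We use several classical devices: linearization on a grid (Vavasis, 1992), enumeration over a low-rank approximation (Frieze and Kannan, 1999), rounded dynamic programming (Ibarra and Kim, 1975), and pipage rounding (Ageev and Sviridenko, 2004; Calinescu et al., 2011). Cauchy-type matrices have rapidly decaying singular values (Beckermann and Townsend, 2017), and iterative solvers can be used to prove such decay (Penzl, 2000). We need a stronger bound, relative to each column difference after the controls are removed.

### 1.2 Overview of Contributions

1. **Exact endpoints from angular rank (Section 3).** We extend the exact test from threshold zero to every positive threshold, and compute the endpoint nearest zero. For fixed angular rank $d$, the time is $n^{O(d)}$ times a polynomial in the input size (Theorem 3.2). The main step bounds the number of well-separated near-optimal assignments, uniformly over all accuracies.

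2. **Polynomial time in logistic and smooth networks (Section 4).** In the logistic model, $d$ is bounded in terms of the number of controls and the largest link probability alone (Theorem 4.2). No separation, genericity or noise assumption is needed. Non-degenerate continuously differentiable kernels also have bounded $d$.

3. **Two-sided certification and its limits (Section 5).** Under the hypothesis of Tseng's Theorem 3.8, we give explicit approximation guarantees at both endpoints. Three hardness results show why the exact theorem takes the form it does.

### 1.3 Guide to the Paper

Section 2 states the problem and gives an example. Sections 3 and 4 contain the complete proof of the main result. Section 5 treats the remaining endpoints, with routine proofs deferred to Appendix A. Section 6 lists what stays open.

## 2. Setup, Scope, and an Illustrative Example

### 2.1 The Orbit Problem

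A roster of $r$ people has $r_{\mathrm r}$ respondents and $n$ non-respondents. Trait groups divide the non-respondents into $K$ cells. Treatments $z_j$ lie in $[0,1]$. Let $P_j=(p_{ij})_i$ be the vector of link probabilities from the respondents to non-respondent $j$, and let $\bar p$ be the largest of these probabilities.

Let $Z\subseteq\mathbb R^{r_{\mathrm r}}$ be spanned by the intercept, the respondents' own treatments and $q$ further controls. Write $M_Z$ for the orthogonal projector onto $Z^\perp$. Put $\widetilde P_j=M_ZP_j$, and let $\tilde y=M_Zy$ be the residualized outcome.

Let $\mathcal O\subset[0,1]^n$ consist of all rearrangements of the non-respondents' treatments within cells, and let $\mathcal P=\operatorname{conv}\mathcal O$. Define

$$
\widetilde E(x)=\tilde e_0+\sum_j x_j\widetilde P_j,\qquad
\theta(x)=\frac{\langle\tilde y,\widetilde E(x)\rangle}{\|\widetilde E(x)\|^2},\qquad
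Q_\beta(x)=\langle\tilde y,\widetilde E(x)\rangle-\beta\|\widetilde E(x)\|^2 .
$$

Here $\tilde e_0$ is the residualized exposure to treated respondents. The orbit set is $\theta(\mathcal O)$, with endpoints $\theta_{\min}$ and $\theta_{\max}$. Every slope is defined and exceeds $\beta$ exactly when $\min_{\mathcal O}Q_\beta>0$.

If all slopes have the same sign, we call the endpoint closer to zero the **near endpoint**. Any other nonzero endpoint is a **far endpoint**. These are the non-convex and convex sides of Tseng (2026). Replacing $y$ by $-y$ lets us treat positive endpoints only.

The vector $y$ is arbitrary, so our results cover both the sample orbit and the population orbit. Inputs are rational, with total bit length $L$.

We use the following theorem of Rado (1952). A vector lies in $\mathcal P$ if and only if, in each cell, it has the same total as $z$ and any $k$ of its coordinates sum to at most the $k$ largest treatments.

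### 2.2 An Example in Which All Three Outer Bounds Are Loose

Any vectors $g_j\in[-1,1]^D$ and $c\in\mathbb R^D$ define a network instance. Take $2D$ untreated respondents $(i,\pm)$ and no further controls. Set $p_{(i,\pm),j}=(1\pm g_{j,i})/2$ and $y_{(i,\pm)}=\pm c_i/2$. With $s(x)=\sum_jx_jg_j$,

$$
\widetilde E(x)=\tfrac12\big(s(x),-s(x)\big),\qquad \theta(x)=\frac{\langle c,s(x)\rangle}{\|s(x)\|^2}. \tag{2.1}
$$

**Example 2.1 (A Gap That Persists at Every Size).** One cell has $4h$ members, of whom $h$ are treated. Each of the vectors $(\pm1,0,1)$ and $(0,\pm1,1)$ occurs $h$ times, and $c=(0,0,h)$. Then $s=h(u_1,u_2,1)$ with $|u_1|+|u_2|\le1$, and $Q_\beta$ is a positive multiple of $1-\beta(1+u_1^2+u_2^2)$. Hence $\theta_{\min}=1/2$.

The secant tier replaces $u_1^2$ and $u_2^2$ by $1$ and gives the lower bound $1/3$. The second tier adds nothing on this side.

The Shor tier adds multiples of $\|x\|^2-h$ and $x_j^2-x_j$ to $Q_\beta$, so that the result $\mathcal L_\beta$ is convex on the affine hull of $\mathcal P$. It then bounds $\min_{\mathcal P}\mathcal L_\beta$ from below. Let $X$ take the values $\frac14\pm\frac{\sqrt3}4\epsilon_1$ and $\frac14\pm\frac{\sqrt3}4\epsilon_2$ on the four types, where $\epsilon_1,\epsilon_2$ are independent random signs. Then $X$ lies in the affine hull, $\mathbb EX\in\mathcal P$, and every added term has mean zero. Thus

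$$
\min_{\mathcal P}\mathcal L_\beta\le\mathcal L_\beta(\mathbb EX)\le\mathbb E\,Q_\beta(X)=\tfrac{h^2}2\big(1-\tfrac52\beta\big).
$$

For every $h$, no tier certifies a lower bound above $2/5$.

## 3. Angular Rank, Near-Optimal Geometry, and Exact Multiscale Sorting

### 3.1 The Exact Endpoint Theorem

A **swap vector** is a nonzero difference $\widetilde P_j-\widetilde P_{j'}$ with $j,j'$ in one cell. Its normalization is a **swap direction**. We assume that one exists, since otherwise the orbit is a single point.

**Definition 3.1 (Angular Rank).** For $0<\eta<1$, let $\operatorname{rank}_\eta$ be the greatest length of a sequence of swap directions in which each is at distance more than $\eta$ from the span of its predecessors. The *angular rank* is

$$
d=\operatorname{rank}_{\eta_*},\qquad \eta_*=\frac1{64\sqrt{\operatorname{rank}_{1/2}}}.
$$

The angular rank never exceeds the ordinary rank. It can stay bounded while the ordinary rank grows like $n$.

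**Theorem 3.2 (Exact Threshold Test and Exact Near Endpoint).** *For any instance and any rational $\beta>0$, a deterministic algorithm finds a minimizer of $Q_\beta$ over $\mathcal O$ in time*

$$
2^{O(d^3\log(d+1))}\,n^{O(d)}\,L^{O(1)}.
$$

*If all slopes are defined and positive, it computes $\theta_{\min}$ and an assignment attaining it within the same bound. The algorithm does not need to know $d$.*

The rest of this section proves the theorem. Write $\mathcal V=\widetilde E(\mathcal O)$, $\mathcal K=\widetilde E(\mathcal P)$ and $y_\beta=\tilde y/(2\beta)$. Completing the square shows that minimizing $Q_\beta$ is the same as maximizing

$$
f(v)=\|v-y_\beta\|^2
$$

over $\mathcal V$. Fix a maximizer $v^*$, with value $f^*$. By convexity, $f\le f^*$ on all of $\mathcal K$.

The algorithm first builds two subspaces greedily. Given a tolerance, it keeps adding a swap direction farther than that tolerance from the current span, until none remains. Tolerance $1/2$ gives a subspace $V_0$ of dimension $d_0\le\operatorname{rank}_{1/2}\le d$. Put

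$$
\mu=\frac1{2\sqrt{d_0}},\qquad \eta=\frac\mu{32}\ge\eta_* .
$$

Tolerance $\eta$ then gives a subspace $V$ of dimension at most $d$.

For any multiples $w_1,\dots,w_k$ of swap vectors,

$$
\mu\sum_i\|w_i\|\le\max_{\sigma\in\{\pm1\}^k}\Big\|\sum_i\sigma_iw_i\Big\|. \tag{3.1}
$$

To see this, let $g$ be a standard Gaussian vector in $V_0$. The sum $\sum_i|\langle g,w_i\rangle|$ is at most $\|g\|$ times the right side. Its expectation is at least $\sqrt{2/\pi}\,\frac{\sqrt3}2\sum_i\|w_i\|$, while $\mathbb E\|g\|\le\sqrt{d_0}$.

### 3.2 Independent Exchanges and Near-Optimal Pairs

The first lemma uses the standard decomposition of a permutohedron into hypersimplices (see Postnikov, 2009).

**Lemma 3.3 (Independent Exchanges).** *There is a set $\mathcal W$ of at most $n^3$ nonzero multiples of swap vectors with the following property. For all $v,v'\in\mathcal V$ there are $w_1,\dots,w_k\in\mathcal W$, with $k\le n^2$, such that*

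$$
v'=v+\sum_iw_i,\qquad v+\sum_{i\in S}w_i\in\mathcal K\quad\text{for every }S\subseteq\{1,\dots,k\}.
$$

*Proof.* Let $v=\widetilde E(x)$ and $v'=\widetilde E(x')$. In a cell with distinct treatment values $t_0<\dots<t_h$, write

$$
x=t_0\mathbf 1+\sum_{l=1}^h(t_l-t_{l-1})\mathbf 1_{A_l},\qquad A_l=\{j:x_j\ge t_l\}.
$$

Define $A_l'$ from $x'$ in the same way. Since $|A_l|=|A_l'|$, we can match $A_l\setminus A_l'$ with $A_l'\setminus A_l$. A matched pair $(j,j')$ contributes $w=(t_l-t_{l-1})(\widetilde P_{j'}-\widetilde P_j)$. Discard zero contributions. The two counts and the formula for $v'$ follow.

Performing any subset of the exchanges replaces each $A_l$ by a set of the same size. The cell total is unchanged. Any $m$ coordinates sum to at most $mt_0+\sum_l(t_l-t_{l-1})\min(m,|A_l|)$, which is the sum of the $m$ largest treatments. Rado's theorem places the result in $\mathcal P$. ∎

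Exchanges between two near-optimal points cannot cancel much. Otherwise a subset of them would give a value above $f^*$.

**Lemma 3.4 (Geometry of Near-Optimal Pairs).** *Let $v,v'\in\mathcal V$ satisfy $\|v-v'\|\le\Delta$ and $f(v),f(v')\ge f^*-\Delta^2/2$.*

*(i) $\operatorname{dist}(v'-v,V)\le\Delta/16$.*

*(ii) If $\|v-v'\|=\Delta>0$, there is $w\in\mathcal W$, with direction $b=w/\|w\|$, such that*

$$
\Big\langle\frac{v'-v}\Delta,\,b\Big\rangle>4\eta,\qquad
|\langle v-y_\beta,b\rangle|\le5\Delta,\qquad
\frac\Delta{4n^2}<\|w\|\le\frac{2\Delta}\mu .
$$

*Proof.* Let $c=(v+v')/2$. Then

$$
f(c)=\tfrac12\big(f(v)+f(v')\big)-\tfrac14\|v-v'\|^2\ge f^*-\tfrac34\Delta^2.
$$

Take the $w_i$ from Lemma 3.3. For any signs, put $h=\frac12\sum_i\sigma_iw_i$. Both $c+h$ and $c-h$ lie in $\mathcal K$, so

$$
2|\langle c-y_\beta,h\rangle|+\|h\|^2\le f^*-f(c)\le\tfrac34\Delta^2.
$$

Maximize each term on the left over the signs and apply (3.1). This gives

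$$
\sum_i\|w_i\|\le\frac{2\Delta}\mu,\qquad \sum_i|\langle c-y_\beta,w_i\rangle|\le\Delta^2. \tag{3.2}
$$

Each $w_i$ is within $\eta\|w_i\|$ of $V$, which proves (i).

For (ii), put $u=(v'-v)/\Delta$, so that $\sum_i\langle u,w_i\rangle=\Delta$. Some $w=w_i$ satisfies

$$
\langle u,w\rangle>\frac\mu8\|w\|+\frac{|\langle c-y_\beta,w\rangle|}{4\Delta}+\frac\Delta{4n^2},
$$

because by (3.2) the right sides sum to at most $3\Delta/4$. The first term gives $\langle u,b\rangle>\mu/8=4\eta$. Since $\langle u,w\rangle\le\|w\|$, the other two give $|\langle c-y_\beta,b\rangle|<4\Delta$ and $\|w\|>\Delta/(4n^2)$. The remaining claims follow from $\|v-c\|=\Delta/2$ and (3.2). ∎

### 3.3 Counting Near-Optimal Assignments at Every Accuracy

Part (i) alone bounds a $\delta$-separated family of near-optimal points by a power of $1/\delta$. That is not enough for exact optimization, where $\delta$ is exponentially small. The next bound does not depend on $\delta$.

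**Proposition 3.5 (Scale-Free Packing Bound).** *Let $\delta>0$. Suppose the points of $X\subseteq\mathcal V$ are pairwise more than $\delta/2$ apart and all satisfy $f\ge f^*-\delta^2/8$. Then*

$$
|X|\le 2^{O(d^3\log(d+1))}\,n^{4d}.
$$

*Proof.* Lemma 3.4 applies to every pair in $X$, with $\Delta$ equal to its distance. In particular, projection onto $V$ shrinks distances within $X$ by a factor of at most two. Call a normalized difference of two points of a set a *chord* of that set. Put

$$
R=20(1+1/\eta)^{d+1},\qquad M=n^3\big(1+\log_2(16n^2/\mu)\big),\qquad \Lambda=M(4R+1)^d.
$$

*Step 1: removing one direction.* Let $Y\subseteq X$ have at least two points. We construct a swap direction $b$, a chord $u$ of $Y$, and a subset $Y'\subseteq Y$ such that

$$
\langle u,b\rangle>4\eta,\qquad |Y'|\ge|Y|/\Lambda,\qquad |\langle u',b\rangle|\le20/R\ \text{ for every chord }u'\text{ of }Y'. \tag{3.3}
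$$

For each $v\in Y$, choose a nearest neighbor in $Y$, at distance $\Delta$. Label $v$ by the pair $(w,\lambda)$, where $w$ comes from Lemma 3.4(ii) and $\lambda$ is the power of two with $\lambda\le\Delta<2\lambda$. Given $w$, the number $\lambda$ lies between $\mu\|w\|/4$ and $4n^2\|w\|$. So there are at most $M$ labels.

Take a label $(w,\lambda)$ shared by at least $|Y|/M$ points, and put $b=w/\|w\|$. The chord from any of these points to its nearest neighbor serves as $u$. These points are pairwise at least $\lambda$ apart, and each satisfies $|\langle v-y_\beta,b\rangle|\le10\lambda$.

Their projections onto $V$ are at least $\lambda/2$ apart. By comparing volumes in $V$, a ball of radius $R\lambda$ contains at most $(4R+1)^d$ of the points. Greedy selection therefore gives at least $|Y|/\Lambda$ of them that are pairwise more than $R\lambda$ apart. Let $Y'$ be this set. Each of its chords has inner product at most $20\lambda/(R\lambda)$ with $b$ in absolute value. This proves (3.3).

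*Step 2: at most $d$ directions can be removed.* Suppose $|X|>\Lambda^d$. Starting from $X$, we can apply Step 1 to nested subsets $d+1$ times. We obtain swap directions $b_1,\dots,b_{d+1}$ and unit vectors $u_1,\dots,u_{d+1}$ with

$$
\langle u_l,b_l\rangle>4\eta,\qquad |\langle u_l,b_i\rangle|\le20/R\quad(i<l).
$$

We show by induction that $b_l$ is farther than $\eta$ from the span of its predecessors. Let $p=\sum_{i<l}c_ib_i$ be its projection onto that span, so $\|p\|\le1$. The induction hypothesis gives $|c_{l-1}|\le\|p\|/\eta$. Removing this term leaves a vector of norm at most $1+1/\eta$. Repeating the argument gives $\sum_i|c_i|\le(1+1/\eta)^{l-1}$. Hence

$$
\|b_l-p\|\ge\langle u_l,b_l-p\rangle>4\eta-\frac{20}R(1+1/\eta)^d>\eta .
$$

Thus $\operatorname{rank}_\eta\ge d+1$, which is impossible because $\eta\ge\eta_*$.

We conclude that $|X|\le\Lambda^d$. Finally, $1/\eta\le64\sqrt d$, and $M=O(n^4)$ because $d\le n$. ∎

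The triangular system in Step 2 resembles the one that defines eluder dimension (Russo and Van Roy, 2013).

### 3.4 The Multiscale Sorting Algorithm

For a point $c$, let $\operatorname{Sort}(c)\in\mathcal V$ maximize $\langle c-y_\beta,v\rangle$. By the rearrangement inequality, it is found by sorting the numbers $\langle c-y_\beta,\widetilde P_j\rangle$ within each cell.

Since $f(v)-\|v-c\|^2=f(c)+2\langle c-y_\beta,v-c\rangle$, the point $v=\operatorname{Sort}(c)$ satisfies $f(v)-\|v-c\|^2\ge f^*-\|v^*-c\|^2$. Therefore

$$
f(v)\ge f^*-\|v^*-c\|^2,\qquad \|v-c\|\le\|v^*-c\|. \tag{3.4}
$$

Fix a rational grid $\mathcal G\subset V$ that comes within $1/16$ of every point of the unit ball of $V$. A rational orthogonal basis with lengths in $(1/2,1]$ gives such a grid with $2^{O(d\log(d+1))}$ points.

The algorithm keeps a scale $\delta$ and a list $X\subseteq\mathcal V$, storing an assignment with each point. One round has three steps.

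1. Compute $\operatorname{Sort}(v+\delta g)$ for all $v\in X$ and $g\in\mathcal G$.
2. Discard every result whose value of $f$ is more than $\delta^2/64$ below the best result.
3. Replace $X$ by a maximal set of survivors that are pairwise more than $\delta/4$ apart, and halve $\delta$.

*Proof of Theorem 3.2.* We maintain three invariants:

- (a) some point of $X$ is within $\delta$ of $v^*$;
- (b) $f\ge f^*-\delta^2/8$ on $X$;
- (c) the points of $X$ are pairwise more than $\delta/2$ apart.

Start with any one point of $\mathcal V$ and a power of two $\delta=2^{L^{O(1)}}$ large enough that $\delta^2\ge8f^*$. The invariants hold because $\mathcal V$ has diameter at most $2\sqrt{f^*}$.

Suppose they hold before a round, and let $v$ be the point in (a). By Lemma 3.4(i) with $\Delta=\delta$, the vector $v^*-v$ is within $\delta/16$ of $V$. Some $c=v+\delta g$ is therefore within $\delta/8$ of $v^*$. By (3.4), $\operatorname{Sort}(c)$ is within $\delta/4$ of $v^*$ and has value at least $f^*-\delta^2/64$.

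This point survives Step 2, and every survivor has value at least $f^*-\delta^2/32$. By maximality, the new list has a point within $\delta/4$ of $\operatorname{Sort}(c)$, hence within $\delta/2$ of $v^*$. All three invariants hold at scale $\delta/2$.

By (b), (c) and Proposition 3.5, every list has the size stated there. List entries are orbit points, so their bit lengths do not grow. Distinct orbit points are at least $2^{-L^{O(1)}}$ apart. After $L^{O(1)}$ rounds, (a) forces $v^*\in X$, and the best list entry is optimal.

For the endpoint, $\min_{\mathcal O}Q_\beta\le0$ holds exactly when $\theta_{\min}\le\beta$. In that case the minimizer has slope at most $\beta$. Slopes are at most $2^{L^{O(1)}}$, and distinct slopes differ by at least $2^{-L^{O(1)}}$. So $L^{O(1)}$ bisection steps produce an assignment with slope exactly $\theta_{\min}$. ∎

## 4. Bounded Angular Rank in Logistic and Smooth Networks

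### 4.1 From Approximating Subspaces to Angular Rank

The following determinant argument is familiar from greedy reduced bases (DeVore et al., 2013).

**Lemma 4.1 (Subspace Criterion).** *If every swap direction is within $\eta^2/2$ of a subspace of dimension at most $D$, then $\operatorname{rank}_\eta<2D$.*

*Proof.* Otherwise, take $2D$ directions as in Definition 3.1 as the columns of a matrix. By Gram–Schmidt, the product of its singular values exceeds $\eta^{2D}$. Their squares sum to $2D$. By the Eckart–Young theorem, the smallest $D$ squares sum to at most $2D(\eta^2/2)^2$. Apply the arithmetic–geometric mean inequality to each half. The product is at most $2^{D/2}(\eta^4/2)^{D/2}=\eta^{2D}$, a contradiction. ∎

### 4.2 The Degree-Heterogeneous Logistic Model

The parametric model of Tseng (2026) is

$$
\operatorname{logit}p_{ij}=\rho_r+\alpha_i+\alpha_j+\tau\zeta_i\zeta_j,\qquad \zeta_i\in\{\pm1\}. \tag{4.1}
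$$

Its ordinary rank is large. Take $\tau=0$, distinct activities and $r_{\mathrm r}>n$. A linear combination of $\mathbf 1,P_1,\dots,P_n$ is a rational function of $e^{\alpha_i}$ whose numerator has degree at most $n$, and each $P_j$ has its own pole. These vectors are therefore linearly independent. The swap vectors then span at least $n-K-q-1$ dimensions.

**Theorem 4.2 (Exact Near Endpoint in the Logistic Model).** *Under (4.1), for every $k\ge0$, all swap directions lie within $(2\bar p-\bar p^2)^k$ of one subspace of dimension at most $(4k+2)(q+2)$. Consequently*

$$
d=O(H\log H),\qquad H=\frac{q+2}{(1-\bar p)^2}.
$$

*For fixed $q$ and $\bar p$ bounded away from one, the near endpoint is computable exactly in deterministic polynomial time.*

*Proof.* Put $a_i=e^{\alpha_i}$. The odds $o_{ij}=p_{ij}/(1-p_{ij})$ equal $a_i$ times a number that depends only on $j$ and $\zeta_i$. Let $U_k$ be spanned by the vectors

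$$
\big(a_i^{\,l}\,\mathbf 1\{\zeta_i=s\}\,h_i\big)_i,\qquad 0\le l\le2k,\quad s=\pm1,\quad h\in Z.
$$

Then $Z\subseteq U_0$ and $\dim U_k\le(4k+2)(q+2)$.

Fix $j,j'$ and put $e=P_j-P_{j'}$. This vector solves the diagonal system $De=g$, where

$$
D=\operatorname{diag}\big((1+o_{ij})(1+o_{ij'})\big),\qquad g=(o_{ij}-o_{ij'})_i.
$$

We have $g\in U_1$ because $\mathbf 1\in Z$. We also have $DU_k\subseteq U_{k+1}$ and $I\preceq D\preceq(1-\bar p)^{-2}I$.

Let $e^{(0)}$ be the projection of $e$ onto $Z$, and run the Richardson iteration

$$
e^{(k+1)}=e^{(k)}+(1-\bar p)^2\big(g-De^{(k)}\big).
$$

By induction $e^{(k)}\in U_k$. Each step multiplies the error by $I-(1-\bar p)^2D$, whose norm is at most $2\bar p-\bar p^2$. The initial error is exactly $M_Ze$. Hence

$$
\|M_Ze-M_Ze^{(k)}\|\le(2\bar p-\bar p^2)^k\,\|M_Ze\|.
$$

The subspace $M_ZU_k$ does not depend on $j,j'$, which proves the first claim.

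Since $2\bar p-\bar p^2\le e^{-(1-\bar p)^2}$, Lemma 4.1 gives $\operatorname{rank}_\eta=O(H\log(2/\eta))$. Apply this at $\eta=1/2$ and then at $\eta=\eta_*$. Theorem 3.2 completes the proof. ∎

**Remark 4.3 (Scope).** Starting the iteration at the projection onto the controls makes the error relative to $\|M_Ze\|$. The theorem therefore holds even when the controls absorb almost all of a swap. The condition on $\bar p$ is automatic in Tseng's asymptotic regime, where activities are bounded, $\tau$ is fixed and $\rho_r\le0$.

### 4.3 Smooth Latent-Space Kernels

**Proposition 4.4 (Continuously Differentiable Kernels).** *Let $p_{ij}=s_r\psi(\xi_i,\xi_j)$ with $s_r>0$. Suppose the $\xi_i$ lie in a fixed compact convex subset $\Xi$ of a Euclidean space, and $\psi$ is a fixed continuously differentiable function. Suppose also that, for some fixed $\gamma>0$ and all $j,j'$ in a common cell,*

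$$
\|\widetilde P_j-\widetilde P_{j'}\|\ge\gamma s_r\sqrt{r_{\mathrm r}}\,\|\xi_j-\xi_{j'}\|.
$$

*Then $d$ is bounded in terms of $\Xi$, $\psi$ and $\gamma$. The near endpoint is therefore computable exactly in polynomial time.*

*Proof.* Fix $\varepsilon>0$. By uniform continuity, $\Xi$ has a finite partition such that $\nabla_2\psi(\xi,\cdot)$ varies by at most $\gamma\varepsilon$ in supremum norm as $\xi$ ranges over one part. Replace each respondent's $\xi_i$ by a representative of its part. Integrating along the segment from $\xi_{j'}$ to $\xi_j$ shows that each coordinate of $P_j-P_{j'}$ changes by at most $s_r\gamma\varepsilon\|\xi_j-\xi_{j'}\|$.

Every swap direction is thus within $\varepsilon$ of the image under $M_Z$ of the vectors constant on each part. The dimension of this image does not grow with $r$. Apply Lemma 4.1 at $\eta=1/2$ and then at $\eta=\eta_*$. ∎

## 5. Two-Sided Certification and Hardness Boundaries

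### 5.1 Guarantees for Arbitrary Kernels

Assume that $N_{\min}=\min_{\mathcal P}\|\widetilde E(x)\|^2$ is positive, as in Tseng's Theorem 3.8. Let $B$ have columns $B_j$ equal to $\widetilde P_j$ minus its cell average, and put

$$
\kappa=\frac{n\|B\|_F^2}{N_{\min}}.
$$

We have $\|B\|_F^2\le r_{\mathrm r}n\bar p^2/4$. If the root mean square of $\widetilde E(x)$ is at least $c\,n\bar p$ throughout $\mathcal P$, then $\kappa\le1/(4c^2)$ at any level of sparsity.

**Theorem 5.1 (Tightness at the Far Endpoint).** *Given a rational $x\in\mathcal P$ with $\theta(x)>0$, one can find $x'\in\mathcal O$ in deterministic polynomial time with*

$$
\theta(x')\ge\frac{\theta(x)}{1+\kappa/(2n)}.
$$

*In particular, if $\theta_{\max}>0$, the convex relaxation satisfies*

$$
\theta_{\max}\le\max_{\mathcal P}\theta\le\Big(1+\frac\kappa{2n}\Big)\theta_{\max}.
$$

*Proof.* Put $\beta=\theta(x)/(1+\kappa/(2n))$. Then $Q_\beta(x)=\frac{\beta\kappa}{2n}\|\widetilde E(x)\|^2\ge\beta\|B\|_F^2/2$. Define

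$$
\Phi(u)=Q_\beta(u)-2\beta\sum_j\|B_j\|^2u_j(1-u_j).
$$

Then $\Phi(x)\ge0$, and $\Phi\le Q_\beta$ on $\mathcal P$. Along a line that moves mass between $j$ and $j'$ in one cell, the quadratic coefficient of $\Phi$ is

$$
\beta\big(2\|B_j\|^2+2\|B_{j'}\|^2-\|B_j-B_{j'}\|^2\big)\ge0.
$$

Every edge of $\mathcal P$ has such a direction. So if the current point is not a vertex, it is interior to the intersection of $\mathcal P$ with one of these lines. Linear programming finds such a segment. One of its ends has no smaller value of $\Phi$ and lies in a face of lower dimension. Move to that end.

After at most $n$ moves we reach $x'\in\mathcal O$ with $Q_\beta(x')\ge\Phi(x')\ge0$. Each step length is a slack in one of Rado's inequalities, so a common denominator of $x$ and $z$ serves throughout. ∎

When the angular rank is large, the near endpoint can still be approximated.

**Proposition 5.2 (Near Endpoint for Any Kernel).** *Let $\beta>0$ and $0<\varepsilon<1$. Using $8^{\lceil\kappa/\varepsilon\rceil}$ calls to $\operatorname{Sort}$, each with polynomial overhead, one can either find $x\in\mathcal O$ with $\theta(x)\le\beta$ or certify that $\theta_{\min}>(1-\varepsilon)\beta$.*

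For bounded $\kappa$, bisection gives relative error $O(1/\log n)$ in polynomial time. Together with Theorem 5.1, this gives certified intervals that become sharp as $n$ grows, under any kernel.

In sparse logistic networks, the entire orbit can be approximated much more finely.

**Proposition 5.3 (The Whole Orbit in Sparse Logistic Networks).** *Fix $q$ and $a,b>0$. Assume (4.1), binary treatments and $\bar p\le r^{-a}$. In deterministic polynomial time, one can list assignments whose slopes come within $\|\tilde y\|r^{-b}/N_{\min}$ of every element of $\theta(\mathcal O)$.*

### 5.2 Three Hardness Boundaries

**Proposition 5.4 (Limits of Exact Computation).**

*(i) Under the Exponential Time Hypothesis, the near endpoint cannot be computed in time $F(d)L^{o(d)}$ for any computable $F$.*

*(ii) Computing a far endpoint exactly is NP-hard even when all swap vectors are parallel.*

*(iii) If the number of controls is unrestricted, computing the near endpoint is NP-hard even under (4.1) with $\tau=0$ and $\bar p\le1/2$.*

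At bounded angular rank, the usual ordering of difficulty is therefore reversed. The non-convex side is exactly solvable, while the convex side is NP-hard.

## 6. Discussion and Open Boundaries

### 6.1 Which Guarantee Applies

Tseng's Theorem 3.8 gives an outer bound with no tightness guarantee in each setting below.

| Setting | Target | Polynomial-time guarantee |
|---|---|---|
| Logistic, fixed $q$, $\bar p$ bounded away from one | Near endpoint | Exact |
| Non-degenerate $C^1$ kernel, or any bounded angular rank | Near endpoint | Exact |
| Any kernel | Far endpoint | Factor $1+\kappa/(2n)$ |
| Any kernel, bounded $\kappa$ | Near endpoint | Factor $1+O(1/\log n)$ |
| Logistic, fixed $q$, $\bar p\le r^{-a}$, binary treatment | Whole orbit | Error $\lVert\tilde y\rVert r^{-b}/N_{\min}$ |

### 6.2 Open Boundaries

1. *Practical cost.* The constants and exponents in Theorems 3.2 and 4.2 are large, and we have not implemented the algorithm. The results establish polynomial complexity, with no claim of practical speed.
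2. *Pooled villages.* If the intercept, own treatment and all controls have village-specific coefficients, $Q_\beta$ is a sum over villages and Theorem 3.2 applies to each term. With shared coefficients, the angular rank can grow with the number of villages. Theorem 5.1 still applies, but we obtain no exact polynomial bound.
3. *Estimated link probabilities.* Like the two theorems they strengthen, our results take the column profiles as given. They do not account for first-stage estimation error.

## Appendix A. Remaining Proofs for Section 5

### A.1 Proof of Proposition 5.2

Put $\delta^2=\varepsilon N_{\min}$, $k=\lceil\kappa/\varepsilon\rceil$ and $T=\sqrt n\,\|B\|_F/2$. Then $T\le\delta\sqrt k/2$. Let $\bar x$ be the vector of cell-average treatments. Every $x\in\mathcal O$ satisfies $\|x-\bar x\|\le\sqrt n/2$ and $\widetilde E(x)-\widetilde E(\bar x)=B(x-\bar x)$.

Expand this difference in the left singular vectors of $B$. The part beyond the first $k$ coordinates has norm at most $T/\sqrt k\le\delta/2$. By Cauchy–Schwarz, the first $k$ coordinates have $\ell_1$ norm at most $T$.

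Round those coordinates to multiples of $\delta/\sqrt k$. The rounding error is at most $\delta/2$, and the resulting integer vector has $\ell_1$ norm at most $k$. There are at most $2^k\binom{2k}k\le8^k$ such vectors. We can therefore list at most $8^k$ points, one of which is within $\delta/\sqrt2$ of $v^*$. The slack up to $\delta$ allows rational approximation of the singular value decomposition.

Apply $\operatorname{Sort}$ to each point. By (3.4), one result has $Q_\beta\le\min_{\mathcal O}Q_\beta+\beta\delta^2$. If some result has $Q_\beta\le0$, return it. Otherwise every $x\in\mathcal O$ satisfies

$$
Q_\beta(x)>-\beta\delta^2\ge-\beta\varepsilon\|\widetilde E(x)\|^2,
$$

which means $\theta(x)>(1-\varepsilon)\beta$. ∎

### A.2 Proof of Proposition 5.3

We may assume that $b$ is an integer and that $r$ is large. By Theorem 4.2 and Lemma 4.1, the greedy subspace with tolerance $r^{-b-2}$ has dimension bounded in terms of $a$, $b$ and $q$.

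Each $B_j$ is an average of differences $\widetilde P_j-\widetilde P_{j'}$, each of norm at most $\sqrt r$. So $B_j$ is within $r^{-b-3/2}$ of this subspace. Choose $B_j'$ within $r^{-b-1}$ of $B_j$ on an orthogonal lattice in the subspace with inverse-polynomial spacing. Subset sums of the $B_j'$ then take polynomially many values.

Process the non-respondents cell by cell. Keep one partial assignment for each pair consisting of the rounded sum and the number treated in the current cell. At the end of each cell, retain only states with the required count. This finds, in polynomial time, an assignment for every attainable value of $\sum_jx_jB_j'$.

Two assignments with the same rounded sum have exposures $v,v'$ with $\|v-v'\|\le nr^{-b-1}\le r^{-b}$. The claim follows from

$$
\Big\|\frac v{\|v\|^2}-\frac{v'}{\|v'\|^2}\Big\|=\frac{\|v-v'\|}{\|v\|\,\|v'\|}\le\frac{r^{-b}}{N_{\min}}.\qquad∎
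$$

### A.3 Proof of Proposition 5.4

*(i)* Das et al. (2026, Theorem 4.3) prove the following under the Exponential Time Hypothesis. Given $h_1,\dots,h_m\in\mathbb Q^D$, one cannot decide whether $\max_{x\in\{0,1\}^m}\|\sum_jx_jh_j\|$ reaches a given rational threshold in time $F(D)L^{o(D)}$, for any computable $F$.

Rescale the $h_j$ by a common factor into $[-1,1]^D$ and use (2.1). For each $j$, create a cell with vectors $(h_j,0)$ and $(0,0)$ and one treated member. Add a treated singleton cell with vector $(0,1)$, and take $c=(0,1)$. Then

$$
\theta=\frac1{1+\|\sum_jx_jh_j\|^2},
$$

and $d\le D$. The near endpoint determines the maximum norm.

*(ii)* Take an instance $t_1,\dots,t_m$ of Partition, rescaled into $[0,1]$. Use the same construction with the two vectors $(\pm t_j,0)$ in cell $j$. Then $\theta=1/\big(1+(\sum_j\pm t_j)^2\big)$. So $\theta_{\max}=1$ exactly when a partition exists.

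*(iii)* In the construction of (i), let $h_j$ be the signed incidence vector of vertex $j$ in a graph. Denote the resulting vectors by $g_1,\dots,g_n\in\mathbb Z^{D'}$. The last coordinate of $s(x)=\sum_jx_jg_j$ is $1$, and $\|s(x)\|^2-1$ is the size of a cut. Maximizing this integer is NP-hard.

Now take $n+1+D'$ untreated respondents in model (4.1), with $\tau=0$ and distinct rational values of $e^{\alpha_i}$. Choose a rational $e^{\rho_r}$ small enough that $\bar p\le1/2$. As shown in Section 4.2, the vectors $\mathbf 1,P_1,\dots,P_n$ are linearly independent. Let $U$ be their span.

For $l\le D'$, choose $u_l\in U$ with $\langle u_l,\mathbf 1\rangle=0$ and $\langle u_l,P_j\rangle=g_{j,l}$ for all $j$. Choose orthogonal rational vectors $k_l\in U^\perp$ with norms within $\varepsilon$ of one. Let $A$ have columns $A_l=k_l+\varepsilon u_l$. Let the controls span the orthogonal complement of these columns, which contains $\mathbf 1$, and take $y=\varepsilon A_{D'}$.

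Then $M_Z=A(A^\top A)^{-1}A^\top$ and $A^\top\sum_jx_jP_j=\varepsilon s(x)$. Hence

$$
\frac1{\theta(x)}=s(x)^\top(A^\top A)^{-1}s(x).
$$

As $\varepsilon\to0$, the matrix $A^\top A$ tends to the identity. The $u_l$ have polynomial bit length, so an $\varepsilon$ of polynomial bit length makes the right side differ from $\|s(x)\|^2$ by less than $1/2$ for every $x\in\mathcal O$. Rounding $1/\theta_{\min}$ and subtracting one gives the size of a maximum cut. ∎
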